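\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Gain scheduling versus re-design:\\The optimal $H_2$ regret rate for long, stable single-input chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how closely a gain-scheduled controller that is fixed before exploration can match an optimal re-design on the learned model. The controller may be any linear time-invariant system in feedback with $p$ copies of the model update and $q$ copies of its transpose, and the cost is the stationary state variance. For a prior ball around a single-input chain that satisfies a norm condition for open-loop stability, we determine the exact exponential rate. If the chain is long compared with $(p+1)(q+1)$, the least worst-case excess cost is $\varrho^{4\min\{p,q\}}$ up to a factor polynomial in $\min\{p,q\}$, where $\varrho$ is the pseudo-hyperbolic radius of an explicit disc. In particular, controllers without transposed copies have a floor on such chains that exploration cannot remove. The rate is attained by a static receding-horizon law with a warped time axis. As a consequence, ordinary receding-horizon control is rate-optimal over single-input plants of all orders with a given bound on the cost-to-go. We also show that, on a small ball around any controllable single-input plant of order $n$, fewer than $n$ copies improve on no exploration by at most a constant factor.
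\end{abstract}

\section{Introduction}

An experiment on an uncertain system pays off only if the controller can use what was learned. Dual control \cite{feldbaum} treats learning and regulation together, and its sequential variants first explore and then apply a feedback based on the new estimate \cite{umenberger}. If this feedback is re-designed from scratch, its excess quadratic cost is of second order in the estimation error \cite{mania}. It therefore vanishes as the estimate becomes exact.

Venkatasubramanian, K\"ohler, Berberich and Allg\"ower \cite{source,cdc} avoid the re-design. They compute the feedback before the experiment and let the later change of the estimate enter as a scheduling variable. This gives an \emph{a priori} $H_2$ guarantee from a semidefinite program. In their example, the guarantee stops improving however much energy is spent, which they attribute in part to the use of a common Lyapunov function. This raises a question that does not depend on any certificate: \emph{how much performance does a precomputed schedule lose against re-design, and which schedule loses the least?}

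In linear fractional gain scheduling, the controller usually carries one copy of the parameter block of the plant \cite{packard,apkarian}, as it does in \cite{source} and in the recent $H_2$ synthesis of \cite{wu}. For constant parameters, polynomial or rational schedules of growing degree are asymptotically lossless \cite{bliman,dinh}, but the number of copies remains a tuning variable \cite{poussot}. Receding-horizon control is a particular schedule, and its loss is known to decay exponentially with the horizon \cite{gruene,shi}. These results give upper bounds for chosen architectures. We are not aware of a matching lower bound that covers all architectures of a given size.

In this paper, we prove such a bound for the family of chains from which the example in \cite{source} is taken, for prior balls that satisfy a norm condition for stability and for sufficiently long chains (Theorem~\ref{thm:main}). The bound covers linear time-invariant controllers of any order, with any wiring of the copies. It rests on the fact that every single-input schedule is blind to certain rank-one changes of the model, some of which move the optimal gain. We match the exponential rate by replacing the delays of a receding-horizon controller with all-pass sections (Theorem~\ref{thm:design}). For plants of fixed order, including the nominal system in \cite{source}, the same blindness gives a sharp threshold for small priors (Theorem~\ref{thm:small}).

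\section{Problem Statement}
\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_\mathrm{F}$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value. For $P\succeq0$ and a vector or matrix $X$, let $\|X\|_P^2=\tr(X^\top PX)$. The unit vectors of $\mathbb{R}^n$ and of the real sequence space $\ell^2$ are $e_1,e_2,\dots$, and $\Pi_h$ is the projection on the first $h$ coordinates. The shift $Z$ maps $e_i$ to $e_{i+1}$, with $Ze_n=0$ in $\mathbb{R}^n$. The letter $C$ denotes a constant that may increase from line to line.

\subsection{Setting}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k+w_k,\quad w_k\overset{\text{i.i.d.}}{\sim}\mathcal{N}(0,I),
\end{equation}
with measured state $x_k\in\mathbb{R}^n$ and input $u_k\in\mathbb{R}^m$. For $m=1$, we write $b$ for $B$. We call $\Theta=[A\;B]$ \emph{admissible} if $(A,B)$ is stabilizable and $B$ has full column rank. The cost is $J=\lim_{k\to\infty}\mathbb{E}\|x_k\|^2$, which is the squared $H_2$ criterion of \cite{source} with identity output matrix.

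An admissible plant has a stabilizing Riccati solution $P\succeq I$. With $H=B^\top PB$, the optimal gain is $K=-H^{-1}B^\top PA$, the matrix $F=A+BK$ is Schur stable, and the optimal cost is $J^\star=\tr P$. For all $x$ and $u$,
\begin{equation}\label{eq:square}
\|x\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_H^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:ric}
F^\top PF=P-I,\qquad B^\top PF=0 .
\end{equation}

A \emph{prior} is a set $\mathcal{P}$ of admissible plants with a nominal element $\Theta_0$. The ball $\mathcal{B}_r=\{\Theta:\|\Theta-\Theta_0\|\le r\}$ is the matrix credibility region of \cite{source} with $D_0=r^{-2}I$. Exploration returns an estimate $\tilde\Theta\in\mathcal{P}$, and the scheduling variable is $\Delta_\mathrm{s}=\tilde\Theta-\Theta_0$.

\begin{definition}\label{def:sched}
A \emph{$(p,q)$-schedule} is a controller
\begin{equation}\label{eq:ctrl}
\begin{gathered}
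\begin{bmatrix}\xi_{k+1}\\u_k\\z_k^\mathrm{s}\end{bmatrix}
=\mathcal{K}\begin{bmatrix}\xi_k\\x_k\\w_k^\mathrm{s}\end{bmatrix},\qquad
w_k^\mathrm{s}=\mathbf{\Delta}z_k^\mathrm{s},\\
\mathbf{\Delta}=\mathrm{diag}(I_p\otimes\Delta_\mathrm{s},\,I_q\otimes\Delta_\mathrm{s}^\top),
\end{gathered}
\end{equation}
where the real matrix $\mathcal{K}$ does not depend on $\Delta_\mathrm{s}$ and $\xi_k$ has any finite dimension.
\end{definition}

We index the blocks of $\mathcal{K}$ by the signals that they connect. The schedule is well-posed if $I-\mathbf{\Delta}\mathcal{K}_{zw}$ is invertible. Its feedthrough from $x_k$ to $u_k$ is then
\begin{equation}\label{eq:D}
D(\tilde\Theta)=\mathcal{K}_{ux}+\mathcal{K}_{uw}(I-\mathbf{\Delta}\mathcal{K}_{zw})^{-1}\mathbf{\Delta}\mathcal{K}_{zx}.
\end{equation}
The controller in \cite{source} is a static $(1,0)$-schedule.

\subsubsection*{Control goal}
To isolate the loss caused by scheduling, we let exploration be perfect, i.e., $\tilde\Theta=\Theta$. Let $J(\mathcal{K},\Theta)$ be the resulting cost, with $J=\infty$ if the loop is ill-posed or not internally stable. We seek the least worst-case \emph{regret} against re-design,
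\begin{equation}\label{eq:regret}
\mathcal{R}_{p,q}(\mathcal{P})=\inf_{\mathcal{K}}\,\sup_{\Theta\in\mathcal{P}}\big(J(\mathcal{K},\Theta)-J^\star(\Theta)\big).
\end{equation}
Copies may be left unused, so $\mathcal{R}_{p,q}$ is non-increasing in $p$ and $q$. Section~\ref{sec:prelim} relates regret to errors in the gain. Section~\ref{sec:design} constructs a schedule, and Section~\ref{sec:limits} derives limits for all schedules. The two are combined in Section~\ref{sec:rate}, which also treats imperfect exploration.

\section{Preliminaries}\label{sec:prelim}
This section adapts standard facts on quadratic control. We need them with constants that do not depend on $n$.

\subsection{Regret and gain error}
\begin{lemma}\label{lem:gain}
Let $\Theta$ be admissible.
\begin{itemize}
\item[\textbf{I.}] A stabilizing linear time-invariant controller with feedthrough $D$ has $J-J^\star\ge\|H^{1/2}(D-K)\|_\mathrm{F}^2$.
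\item[\textbf{II.}] If $P\preceq\kappa I$ and $\delta=\|H^{1/2}(D-K)\|$ satisfies $2\delta^2\le1$, then $u=Dx$ is stabilizing and $J-J^\star\le2m\kappa^2\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Taking stationary expectations in \eqref{eq:square} gives
\begin{equation}\label{eq:gap}
J-J^\star=\mathbb{E}\|u_k-Kx_k\|_H^2 .
\end{equation}
The vector $u_k-Kx_k$ equals $(D-K)w_{k-1}$ plus a term independent of $w_{k-1}$, which proves I. For II, let $F_D=A+BD$. By \eqref{eq:square},
\[
F_D^\top PF_D\preceq P-(1-\delta^2)I\preceq\big(1-\tfrac{1}{2\kappa}\big)P .
\]
Hence $\|F_D^k\|^2\le\kappa(1-\frac1{2\kappa})^k$, and the stationary covariance has norm at most $2\kappa^2$. The claim follows from \eqref{eq:gap}.
\end{proof}

\subsection{Sensitivity of the optimal gain}
Let $m=1$. Since $F$ is Schur stable, $P$ and $K$ are analytic in $\Theta$ by the implicit function theorem. Denote their derivatives along $A+t\Gamma$ at $t=0$ by $P'$ and $K'[\Gamma]$. Differentiating \eqref{eq:ric} yields
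\begin{align*}
P'&=F^\top P'F+F^\top P\Gamma+\Gamma^\top PF,\\
-HK'[\Gamma]&=b^\top P\Gamma+b^\top P'F .
\end{align*}
Solving the first equation by a series gives, for $\Gamma=yz^\top$,
\begin{equation}\label{eq:dK}
\begin{split}
-HK'[yz^\top]={}&\sum_{j\ge0}(y^\top PF^jb)\,z^\top F^j\\
&+\sum_{j\ge0}(z^\top F^jb)\,y^\top PF^{j+2}.
\end{split}
\end{equation}

We will compare long chains with an infinite one. To this end, we allow the state space $\ell^2$, in which finite plants are embedded by padding with zeros. There, $P$ and $K$ refer to the minimization of $\sum_k\|x_k\|^2$ without noise.

\begin{lemma}\label{lem:reg}
Consider single-input plants on $\ell^2$ with $\|A\|\le\mu<1$ and $0<\underline b\le\|b\|\le\overline b$. They satisfy \eqref{eq:square}, \eqref{eq:ric} and \eqref{eq:dK}. There are $C,t_0>0$, depending only on $\mu,\underline b,\overline b$, with the following properties.
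\begin{itemize}
\item[\textbf{I.}] The map $(A,b)\mapsto K(A,b)$ is $C$-Lipschitz.
\item[\textbf{II.}] If $\|\Gamma\|\le1$, then $t\mapsto K(A+t\Gamma,b)$ extends holomorphically to $|t|\le t_0$, with norm at most $C$.
\item[\textbf{III.}] Let $h=\lfloor n/2\rfloor\ge1$. If $b$ is a multiple of $e_1$ and $A=aI+sZ+\Pi_h\Gamma\Pi_h$ for some $a,s,\Gamma$, then $\|K(A,b)-K(\Pi_nA\Pi_n,b)\|\le Ce^{-n/C}$.
\end{itemize}
\end{lemma}
The proof is given in Appendix~\ref{app:reg}.

\section{Scheduling with a Warped Horizon}\label{sec:design}
In this section, we construct an $(N,N)$-schedule for any number of inputs. A receding-horizon controller passes the output of each model copy to the next one. We replace this wiring by an orthogonal matrix.

\subsection{Construction}
Fix $\kappa\ge1$ and an orthogonal $W\in\mathbb{R}^{N\times N}$, partitioned so that $W_{22}$ is a scalar. Its all-pass transfer function is
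\begin{equation}\label{eq:beta}
\beta(\lambda)=W_{22}+\lambda W_{21}(I-\lambda W_{11})^{-1}W_{12}.
\end{equation}
Given the state $x$, the controller applies the input $u$ from the solution of
\begin{equation}\label{eq:qp}
\begin{split}
\min\;\;&\|X\|_\mathrm{F}^2+\kappa\|\eta\|^2\\
\text{s.t.}\;\;&[X_+\;\;x_+]=\tilde\Theta\begin{bmatrix}X&x\\U&u\end{bmatrix},\\
&[X\;\;\eta]=[X_+\;\;x_+]\,W^\top .
\end{split}
\end{equation}
The variables are the vectors $u,x_+,\eta$ and the matrices $U,X,X_+$, which have $N-1$ columns. A cyclic permutation $W$ with $\beta(\lambda)=\lambda^{N-1}$ gives the ordinary receding-horizon controller with horizon $N$ and terminal weight $\kappa I$.

\begin{theorem}\label{thm:design}
Suppose $P\preceq\kappa I$ on the prior $\mathcal{P}$. Then \eqref{eq:qp} defines a static $(N,N)$-schedule that is well-posed on $\mathcal{P}$. At every $\tilde\Theta=\Theta\in\mathcal{P}$,
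\begin{equation}\label{eq:gainerr}
\|H^{1/2}(D-K)\|\le\kappa^{3/2}\|\beta(F)\|^2 .
\end{equation}
If $2\kappa^3\|\beta(F)\|^4\le1$, then $J-J^\star\le2m\kappa^5\|\beta(F)\|^4$.
\end{theorem}
\begin{proof}
We first rewrite \eqref{eq:qp}, then bound its solution, and finally realize it in the form \eqref{eq:ctrl}.

\textbf{Part I.} Let $V=U-KX$ and $v=u-Kx$, so that $X_+=FX+BV$ and $x_+=Fx+Bv$. The map $X\mapsto X-FXW_{11}^\top$ is invertible, since $F$ is Schur stable and $\|W_{11}\|\le1$. Hence the constraints determine $(X,X_+,x_+,\eta)$ uniquely from $(V,v)$, also if arbitrary constants are added to them. In particular, they have full row rank. For $V=0$, we get $X=\sum_{j\ge0}F^jx_+(W_{11}^jW_{12})^\top$ and thus $\eta=\beta(F)x_+$. Therefore,
\begin{equation}\label{eq:eta}
\eta=\beta(F)(Fx+Bv)+\mathcal{L}(V)
\end{equation}
with a linear map $\mathcal{L}$. Orthogonality of $W$ gives
\[
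\|X\|_P^2+\|\eta\|_P^2=\|X_+\|_P^2+\|x_+\|_P^2 .
\]
Summing \eqref{eq:square} over the $N$ columns of the first constraint then shows that the cost equals
\begin{equation}\label{eq:cost}
\|x\|_{P-I}^2+\|v\|_H^2+\|V\|_H^2+\|\eta\|_S^2,
\end{equation}
where $S=\kappa I-P\succeq0$. This is strictly convex in $(V,v)$. The Karush--Kuhn--Tucker (KKT) system of \eqref{eq:qp} is thus nonsingular.

\textbf{Part II.} Comparing the minimizer with $(V,v)=0$ gives $\|\eta\|_S\le\|\beta(F)Fx\|_S$. Stationarity in $v$ gives
\[
Hv=-B^\top\beta(F)^\top S\eta .
\]
Since $\|BH^{-1/2}\|\le1$, $\|S\|\le\kappa$ and $\|F\|\le\sqrt\kappa$, we obtain \eqref{eq:gainerr}. The regret bound follows from Lemma~\ref{lem:gain}.

\textbf{Part III.} In the KKT system, the model appears only in $N$ products of $\tilde\Theta$ with a vector and $N$ products of $\tilde\Theta^\top$ with a multiplier. Stack these $2N$ vectors in $z^\mathrm{s}$. Replace each product by its nominal counterpart plus the corresponding block of $w^\mathrm{s}$. The nominal KKT system is nonsingular, so $(u,z^\mathrm{s})$ becomes a fixed linear function of $(x,w^\mathrm{s})$, which defines $\mathcal{K}$. A solution of $w^\mathrm{s}=\mathbf{\Delta}\mathcal{K}_{zw}w^\mathrm{s}$ yields a solution of the KKT system at $\tilde\Theta$ with $x=0$. This solution is zero, so $z^\mathrm{s}=0$ and $w^\mathrm{s}=0$. Hence the schedule is well-posed.
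\end{proof}

\subsection{Choice of the warping}
For $a\in\mathbb{R}$ and $s>0$ with $\mu=|a|+s<1$, define $\alpha$ and $\varrho=\varrho(a,s)$ by
\begin{equation}\label{eq:rho}
\begin{split}
\artanh\alpha&=\tfrac12\big(\artanh(a+s)+\artanh(a-s)\big),\\
\artanh\varrho&=\tfrac12\big(\artanh(a+s)-\artanh(a-s)\big).
\end{split}
\end{equation}
The function $\psi(\lambda)=(\lambda-\alpha)/(1-\alpha\lambda)$ satisfies $\psi(a\pm s)=\pm\varrho$. It maps the disc $|\lambda-a|\le s$ onto $|\lambda|\le\varrho$, so $\varrho$ is the pseudo-hyperbolic radius of that disc. We have $\varrho\le\mu$, with equality only for $a=0$.

The orthogonal matrix
\[
\begin{bmatrix}\alpha&\sqrt{1-\alpha^2}\\\sqrt{1-\alpha^2}&-\alpha\end{bmatrix}
\]
realizes $\psi$, and series connections of orthogonal realizations are orthogonal. For $N\ge2$, we may therefore choose
\begin{equation}\label{eq:choice}
\beta(\lambda)=\lambda\,\psi(\lambda)^{N-2},\qquad\kappa=1/(1-\mu^2).
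\end{equation}
The following lemma transfers a disc bound from the open loop to the optimal closed loop.

\begin{lemma}\label{lem:disc}
If $\Theta$ is admissible and $\|A-aI\|\le s$, then $P\preceq\kappa I$ and $\|\psi(F)^jF\|\le\sqrt\kappa\,\varrho^j$ for all $j\ge0$.
\end{lemma}
\begin{proof}
The cost-to-go of the zero input is $Q=\sum_j(A^j)^\top A^j$, so $P\preceq Q\preceq\kappa I$. Comparing roots and leading coefficients gives
\[
(\lambda-\alpha)^2-\varrho^2(1-\alpha\lambda)^2=(1-\alpha^2\varrho^2)\big((\lambda-a)^2-s^2\big).
\]
Substituting $\|Ax\|^2$, $x^\top Ax$ and $\|x\|^2$ for $\lambda^2$, $\lambda$ and $1$ shows that $\|\psi(A)\|\le\varrho$. From \eqref{eq:ric},
\begin{equation}\label{eq:dec}
\|(I-\alpha F)x\|_P^2-\|(F-\alpha I)x\|_P^2=(1-\alpha^2)\|x\|^2 .
\end{equation}
The same identity holds for $(A,Q)$. Summing it over the vectors $\psi(A)^jx$, $j\ge0$, yields
\[
\|(I-\alpha A)x\|_Q^2\le\frac{1-\alpha^2}{1-\varrho^2}\|x\|^2 .
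\]
The subspace $\mathcal{X}=\ker B^\top P$ contains the range of $F$, so $I-\alpha F$ maps $\mathcal{X}$ onto itself. Let $x\in\mathcal{X}$ and $\eta=(I-\alpha F)x$. The two terms in $(I-\alpha A)x=\eta+\alpha BKx$ are $P$-orthogonal. Hence $(1-\varrho^2)\|\eta\|_P^2\le(1-\alpha^2)\|x\|^2$, and \eqref{eq:dec} gives $\|\psi(F)\eta\|_P\le\varrho\|\eta\|_P$ for all $\eta\in\mathcal{X}$. The claim follows since $\|Fx\|_P\le\sqrt\kappa\|x\|$ for all $x$.
\end{proof}

\section{Limits of Scheduling}\label{sec:limits}
From now on, $m=1$. We first identify changes of the model that a schedule cannot see, and then show that some of them matter.

\subsection{Blind directions}
\begin{lemma}\label{lem:blind}
Let a $(p,q)$-schedule be well-posed at $[A\;b]$. There are subspaces $\mathcal{Y},\mathcal{Z}\subseteq\mathbb{R}^n$ of codimension at most $p$ and $q$, respectively, such that
\[
D([A+yz^\top\;\;b])=D([A\;\;b])
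\]
for all $y\in\mathcal{Y}$ and $z\in\mathcal{Z}$ for which the schedule is well-posed.
\end{lemma}
\begin{proof}
Since $m=1$, $l^\top=\mathcal{K}_{uw}(I-\mathbf{\Delta}\mathcal{K}_{zw})^{-1}$ is a single row. It consists of blocks $l_1,\dots,l_p\in\mathbb{R}^n$ and $l'_1,\dots,l'_q\in\mathbb{R}^{n+1}$. Define $\mathcal{Y}$ by $y^\top l_i=0$ for all $i$, and $\mathcal{Z}$ by $[z^\top\;0]\,l'_j=0$ for all $j$. The perturbed block $\mathbf{\Delta}'$ then satisfies $l^\top\mathbf{\Delta}'=l^\top\mathbf{\Delta}$, so $l^\top(I-\mathbf{\Delta}'\mathcal{K}_{zw})=\mathcal{K}_{uw}$. By \eqref{eq:D}, both feedthroughs equal $\mathcal{K}_{ux}+l^\top\mathbf{\Delta}\mathcal{K}_{zx}$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:blind} is a version of the adversary argument of information-based complexity \cite{nemirovsky}. Its conclusion also holds for a static gain computed by any deterministic algorithm from $p$ adaptively chosen products with $\Theta^\top$ and $q$ with $\Theta$. One takes $y$ and $[z^\top\;0]^\top$ orthogonal to the respective queries. The lower bounds below apply to such algorithms as well.
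\end{remark}

\subsection{Small priors around a given plant}
\begin{theorem}\label{thm:small}
Let $\Theta_0=[A\;b]$ be a controllable single-input plant of order $n$, with Riccati data $P,H,F$. Let
\[
M=P(I+F^2)\sum_{j\ge0}F^jb\,(F^jb)^\top .
\]
If $p+q<n$, then
\begin{equation}\label{eq:small}
\liminf_{r\to0}\frac{\mathcal{R}_{p,q}(\mathcal{B}_r)}{r^2}\ge\frac{\sigma_{p+q+1}(M)^2}{H\|b\|^2}>0 .
\end{equation}
Moreover, $\mathcal{R}_{0,0}(\mathcal{B}_r)=O(r^2)$ and $\mathcal{R}_{n,0}(\mathcal{B}_r)=O(r^4)$.
\end{theorem}
\begin{proof}
The matrix $M$ is nonsingular, since $F$ is Schur stable and $(F,b)$ is controllable. By \eqref{eq:dK}, $-HK'[yz^\top]b=y^\top Mz$. Apply Lemma~\ref{lem:blind} at $\Theta_0$ to a schedule with finite regret. Projecting $M$ on $\mathcal{Y}$ from the left and on $\mathcal{Z}$ from the right changes it by a matrix of rank at most $p+q$. Hence there are unit vectors $y\in\mathcal{Y}$ and $z\in\mathcal{Z}$ with $y^\top Mz\ge\sigma:=\sigma_{p+q+1}(M)$.

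The plants $[A\pm ryz^\top\;b]$ receive the same feedthrough. Their optimal gains differ by at least $2r\sigma/(H\|b\|)-O(r^2)$, uniformly in $y$ and $z$. At one of them, the gain error is at least half of this amount, and Lemma~\ref{lem:gain} gives \eqref{eq:small}.

The nominal gain has error $O(r)$ on $\mathcal{B}_r$. The first-order Taylor polynomial of $K$ has error $O(r^2)$. It has the form $K(\Theta_0)+\sum_{i=1}^ne_i^\top\Delta_\mathrm{s}E_i$ with fixed matrices $E_i$, and is thus an $(n,0)$-schedule. Both upper bounds follow from Lemma~\ref{lem:gain}.
\end{proof}

Thus, with fewer than $n$ copies, even perfect exploration leaves the order of the regret unchanged.

\subsection{The infinite chain}
Theorem~\ref{thm:small} does not distinguish the two kinds of copies. On a long chain, neither kind can replace the other.

\begin{lemma}\label{lem:chain}
Let $A=aI+sZ$ and $b=b_0e_1$ on $\ell^2$, with $s,b_0>0$ and $|a|+s<1$. Let $\mathcal{Y},\mathcal{Z}\subseteq\ell^2$ be subspaces of codimension at most $p$ and $q$, and set
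\[
N=\min\{p,q\},\qquad L=2(\max\{p,q\}+1)(N+4).
\]
There are unit vectors $y\in\mathcal{Y}$ and $z\in\mathcal{Z}$ such that
\begin{gather}
\|K'[yz^\top]\|\ge\varrho(a,s)^{2N}/C,\label{eq:sens}\\
\|y-\Pi_hy\|+\|z-\Pi_hz\|\le C^Le^{-h/C}\quad\forall h\ge1.\label{eq:tail}
\end{gather}
The constant depends only on $(a,s,b_0)$ and is uniform on compact sets of such triples.
\end{lemma}
\begin{proof}
We solve the Riccati equation, evaluate \eqref{eq:dK}, and then choose one vector near the input and one far from it.

\textbf{Part I.} Identify $x\in\ell^2$ with the function $x(\zeta)=\sum_ix_i\zeta^{i-1}$. Then $A$ is multiplication by $g(\zeta)=a+s\zeta$, and $b$ is the constant $b_0$. Let $\zeta_0=(\alpha-a)/s\in(-1,1)$. The function $\psi(g)/\varrho$ is an automorphism of the unit disc that vanishes at $\zeta_0$ and fixes $1$. Hence
\begin{equation}\label{eq:omega}
g=\frac{\varrho\omega+\alpha}{1+\alpha\varrho\omega},\qquad\omega(\zeta)=\frac{\zeta-\zeta_0}{1-\zeta_0\zeta}.
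\end{equation}
On the unit circle, $|g-\alpha|=\varrho|1-\alpha g|$. Together with
\[
|1-\alpha g|^2-|g-\alpha|^2=(1-\alpha^2)(1-|g|^2),
\]
this shows that $1-|g|^2$ is a constant multiple of $|\zeta-\zeta_0|^2$. Thus $1/(1-|g|^2)=\gamma|\omega'|$ for a constant $\gamma>0$. Define
\[
\langle x,\tilde x\rangle=\frac1{2\pi}\int_{|\zeta|=1}x\,\overline{\tilde x}\,|\omega'|\,|d\zeta| .
\]
The associated norm $\|\cdot\|_\omega$ is equivalent to $\|\cdot\|$. The powers $\omega^i$ are orthonormal, $\langle x,1\rangle=x(\zeta_0)$, and $\|x\|^2+\gamma\|gx\|_\omega^2=\gamma\|x\|_\omega^2$. These facts show that \eqref{eq:square} holds with
\begin{equation}\label{eq:explicit}
\begin{gathered}
\|x\|_P^2=\gamma\big(\|x\|_\omega^2-\alpha^2x(\zeta_0)^2\big),\\
Fx=gx-\alpha x(\zeta_0),\quad H=\gamma(1-\alpha^2)b_0^2,
\end{gathered}
\end{equation}
and $Kx=-\alpha x(\zeta_0)/b_0$. This $P$ is bounded and positive, so summing \eqref{eq:square} along trajectories identifies it with the optimal cost.

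\textbf{Part II.} Let $y=\sum_{i\ge1}y_i\omega^i$ and $v=\sum_{i\ge1}v_i\omega^i$ be finite real combinations, and put $z=\zeta\omega'v/\omega$. This function is analytic in the disc. Since $\zeta\omega'/\omega=|\omega'|$ on the circle, we have $z^\top x=\langle x,v\rangle$. Furthermore, $y^\top Px=\gamma\langle x,y\rangle$. For $j\ge1$,
\begin{equation}\label{eq:Fb}
F^jb=b_0(g-\alpha)g^{j-1}.
\end{equation}
If $x(\zeta_0)=0$, then $F^jx=g^jx$, and \eqref{eq:dK} becomes
\begin{equation}\label{eq:dK2}
-HK'[yz^\top]x=b_0\gamma\big(\langle f_yx,v\rangle+\langle g^2f_vx,y\rangle\big),
\end{equation}
where $f_y=\sum_{j\ge1}\langle(g-\alpha)g^{j-1},y\rangle g^j$. For a number $|\lambda|<1$, \eqref{eq:omega} gives
\[
\sum_{j\ge1}\lambda^j(g-\alpha)g^{j-1}=\frac{\lambda(g-\alpha)}{1-\lambda g}=\frac{(\psi(\lambda)+\alpha)\varrho\omega}{1-\psi(\lambda)\varrho\omega}.
\]
Pairing this with $y$, and afterwards substituting $g$ for $\lambda$, yields
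\begin{equation}\label{eq:fy}
f_y=(\varrho\omega+\alpha)\sum_{i\ge1}y_i\,\varrho^{2i-1}\omega^{i-1}.
\end{equation}

\textbf{Part III.} Let $\mathcal{H}_1$ be the span of $\omega,\dots,\omega^{N+1}$, and $\mathcal{H}_2$ the span of $\omega^{L+1},\dots,\omega^{2L}$. The requirements $y\in\mathcal{Y}$ and $z\in\mathcal{Z}$ impose at most $p$ linear conditions on $y$ and at most $q$ on $v$. If $p\le q$, let $(\nu_1,\nu_2)=(y,v)$ and $k=1$. Otherwise, let $(\nu_1,\nu_2)=(v,y)$ and $k=3$.

Since $\dim\mathcal{H}_1=N+1$, we can choose $\nu_1=\sum_id_i\omega^i\in\mathcal{H}_1$ with $\|\nu_1\|_\omega=1$ that meets its conditions. Set
\[
f=(\varrho\omega+\alpha)^{k-1}f_{\nu_1}=\varphi(\varrho^2\omega),
\]
where $\varphi(t)=\varrho\,(t/\varrho+\alpha)^k\sum_id_it^{i-1}$ by \eqref{eq:fy}. The polynomial $\varphi$ has degree at most $N+3$. As $|t/\varrho+\alpha|\ge1-|\alpha|$ for $|t|=1$, its coefficient vector has norm at least $\varrho(1-|\alpha|)^3$. Therefore,
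\begin{equation}\label{eq:fnorm}
\|f\|_\omega\ge(1-|\alpha|)^3\varrho^{2N+7}.
\end{equation}

Multiplication by $f$ on $\mathcal{H}_2$ has squared Hilbert--Schmidt norm $L\|f\|_\omega^2$. Its squared operator norm is at most $(N+4)\|f\|_\omega^2$. On a subspace of codimension at most $\max\{p,q\}$, the squared Hilbert--Schmidt norm is thus at least $L\|f\|_\omega^2/2$. Hence we can choose $\nu_2\in\mathcal{H}_2$ with $\|\nu_2\|_\omega=1$ that meets its conditions and satisfies $\|f\nu_2\|_\omega^2\ge\|f\|_\omega^2/2$.

\textbf{Part IV.} On the circle, define
\[
x=(1+\alpha\varrho\omega)^{k-1}\,\overline f\,\nu_2 .
\]
Since $L\ge N+3$, this is a real polynomial in $\omega$ without constant term. It satisfies $\|x\|_\omega\le4\|f\nu_2\|_\omega$. In \eqref{eq:dK2}, the term containing $f_{\nu_2}$ vanishes, because $f_{\nu_2}x$ is divisible by $\omega^{L+1}$ and $\nu_1\in\mathcal{H}_1$. By \eqref{eq:omega}, the other inner product equals $\|f\nu_2\|_\omega^2$. The norms $\|y\|$ and $\|z\|$ lie between $1/C$ and $C$, so \eqref{eq:fnorm} gives \eqref{eq:sens} after normalization.

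Finally, fix a radius $\tau>1$ with $\tau|\zeta_0|<1$. On $|\zeta|\le\tau$, the functions $y$ and $z$ are analytic and bounded by $C^L$. Cauchy's estimate gives \eqref{eq:tail}. All constants used depend continuously on $(a,s,b_0)$.
\end{proof}

\section{The Optimal Rate}\label{sec:rate}
We now combine the design of Section~\ref{sec:design} with the limits of Section~\ref{sec:limits}.

\subsection{Theoretical analysis}
\begin{assumption}\label{ass}
The prior is the ball $\mathcal{B}_r$ around the chain $\Theta_0=[aI+cZ\;\;b_0e_1]$ of order $n$, where $c\ge0$, $0<r<b_0$ and $\mu=|a|+c+r<1$. We set $s=c+r$ and $\varrho=\varrho(a,s)$ as in \eqref{eq:rho}.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $p,q\ge0$ and $N=\min\{p,q\}$. There is a constant $C$, depending only on $a,c,b_0,r$, such that
\begin{equation}\label{eq:main}
\frac{\varrho^{4N}}{C(N+1)^4}\le\mathcal{R}_{p,q}(\mathcal{B}_r)\le C\varrho^{4N}.
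\end{equation}
The lower bound holds for $n\ge C(p+1)(q+1)$. The upper bound holds for every $n$ and is achieved by a static schedule.
\end{theorem}
\begin{proof}
Part I proves the upper bound. The remaining parts find a segment of plants on which the schedule is constant, and show that the optimal gain varies along it.

\textbf{Part I.} Every plant in $\mathcal{B}_r$ is admissible and satisfies $\|A-aI\|\le s$. Let $\kappa=1/(1-\mu^2)$. If $2\kappa^5\varrho^{4N-8}\le1$, then $N>2$, and Theorem~\ref{thm:design} with \eqref{eq:choice} and Lemma~\ref{lem:disc} gives
\begin{equation}\label{eq:upper}
\mathcal{R}_{p,q}(\mathcal{B}_r)\le2\kappa^7\varrho^{4N-8}.
\end{equation}
Otherwise, apply $u=0$. The state covariance has norm at most $\kappa$, and $K^\top HK\preceq A^\top PA\preceq\kappa I$. By \eqref{eq:gap}, the regret is at most $\kappa^2$, which again implies \eqref{eq:upper}.

\textbf{Part II.} Consider a schedule with finite worst-case regret $\mathcal{R}$. It is well-posed on $\mathcal{B}_r$. Fix $b=b_0e_1$ and omit it from the notation. With $t_0$ from Lemma~\ref{lem:reg}, let
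\[
\epsilon=\frac{\min\{r,t_0\}}{2(N+1)},\qquad A=aI+(s-\epsilon)Z\;\text{ on }\ell^2 .
\]
Lemma~\ref{lem:blind}, applied at the plant $\Pi_nA\Pi_n$, provides $\mathcal{Y}$ and $\mathcal{Z}$. Let $h=\lfloor n/2\rfloor$, and apply Lemma~\ref{lem:chain} to $A$ with the subspaces $\{y:\Pi_hy\in\mathcal{Y}\}$ and $\{z:\Pi_hz\in\mathcal{Z}\}$. The function $\ln\varrho(a,\cdot)$ is Lipschitz on $[s/2,s]$, so $\varrho(a,s-\epsilon)^{2N}\ge\varrho^{2N}/C$. We thus obtain $\Gamma=yz^\top$ with $\|\Gamma\|=1$ and
\begin{equation}\label{eq:m1}
\|K'[\Gamma]\|\ge\varrho^{2N}/C .
\end{equation}

\textbf{Part III.} For real $|t|\le\epsilon$, let $A_t=\Pi_nA\Pi_n+t\Pi_h\Gamma\Pi_h$. These plants lie in $\mathcal{B}_r$, since $\|(r-\epsilon)Z\|+|t|\le r$. They all receive the same feedthrough. Since $H\ge b_0^2$, Lemma~\ref{lem:gain} gives
\[
\|K(A_t)-K(A_0)\|\le2\sqrt{\mathcal{R}}/b_0 .
\]
By \eqref{eq:tail} and statements I and III of Lemma~\ref{lem:reg}, $K(A_t)$ is within $C^Le^{-n/C}$ of $K(A+t\Gamma)$. Hence the function $\Phi(t)=K(A+t\Gamma)-K(A)$ satisfies
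\begin{equation}\label{eq:m2}
\max_{-\epsilon\le t\le\epsilon}\|\Phi(t)\|\le\delta:=2\sqrt{\mathcal{R}}/b_0+2C^Le^{-n/C}.
\end{equation}

\textbf{Part IV.} By statement II of Lemma~\ref{lem:reg} and $\epsilon\le t_0/2$, the Taylor polynomial of $\Phi$ of degree $d$ has error at most $C2^{-d}$ on $[-\epsilon,\epsilon]$. Bernstein's inequality states that $|\varphi'(0)|\le d\max_{[-1,1]}|\varphi|$ for real polynomials $\varphi$ of degree at most $d$. Applying it to the Taylor polynomial of $\Phi(\epsilon t)x$ for each unit vector $x$ gives
\[
\epsilon\|K'[\Gamma]\|\le d\,(\delta+C2^{-d}).
\]
Take $d$ to be a sufficiently large constant multiple of $N+1$. Then \eqref{eq:m1} yields $\delta\ge\varrho^{2N}/(C(N+1)^2)$. If $n$ exceeds a sufficiently large constant multiple of $L$, the last term in \eqref{eq:m2} is at most half of this bound. Since $L\le8(p+1)(q+1)$, the lower bound in \eqref{eq:main} follows.
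\end{proof}

For $q=0$, the regret on long chains stays above a positive constant that does not depend on $p$. With both kinds of copies, the least total $p+q$ that guarantees regret $\varepsilon$ for all $n$ is
\begin{equation}\label{eq:count}
(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\ln(1/\varrho)}\quad\text{as }\varepsilon\to0 .
\end{equation}

\subsection{Comparison with the ordinary horizon}
Receding-horizon control is commonly analyzed under a bound on the cost-to-go \cite{gruene}. If nothing else is known, no schedule has a better rate.

\begin{corollary}\label{cor:mpc}
Let $\kappa>1$. Let $\mathcal{C}_\kappa^n$ be the set of admissible single-input plants of order $n$ with $P\preceq\kappa I$, and let $\Theta_0=[0\;e_1]$. Then
\[
\lim_{N\to\infty}\Big(\sup_n\mathcal{R}_{N,N}(\mathcal{C}_\kappa^n)\Big)^{1/N}=(1-1/\kappa)^2 .
\]
This rate is attained by the ordinary receding-horizon controller with horizon $N$ and terminal weight $\kappa I$.
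\end{corollary}
\begin{proof}
By \eqref{eq:ric}, $\|F^j\|^2\le\kappa(1-1/\kappa)^j$, so Theorem~\ref{thm:design} with $\beta(\lambda)=\lambda^{N-1}$ gives the upper bound. By Lemma~\ref{lem:disc}, $\mathcal{C}_\kappa^n$ contains $\mathcal{B}_r$ for $r^2=1-1/\kappa$. Theorem~\ref{thm:main} with $a=c=0$, $b_0=1$ and $\varrho=r$ gives the lower bound.
\end{proof}

For chains with $a\ne0$, the warping gives a strictly better rate.

\begin{proposition}\label{prop:mpc}
Let Assumption~\ref{ass} hold with $a\ne0$, and fix $\kappa>1/(1-\mu^2)$. Let $\mathcal{R}_N$ be the regret of the ordinary receding-horizon controller with horizon $N$ and terminal weight $\kappa I$, maximized over $n$ and $\mathcal{B}_r$. Then $\mathcal{R}_N^{1/N}\to\mu^4>\varrho^4$.
\end{proposition}
The proof is given in Appendix~\ref{app:mpc}.

\subsection{Finite exploration}
\begin{corollary}\label{cor:explore}
Let Assumption~\ref{ass} hold, and apply \eqref{eq:qp} with \eqref{eq:choice}. Suppose that the true plant $\Theta$ and the estimate $\tilde\Theta$ lie in $\mathcal{B}_r$, with $\|\Theta-\tilde\Theta\|\le\varepsilon$. There is a constant $C$, depending only on $a,c,b_0,r$, such that for $N\ge C$ and $\varepsilon\le1/C$ the closed loop is stable and
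\[
J-J^\star(\Theta)\le C(\varrho^{4N}+\varepsilon^2).
\]
\end{corollary}
\begin{proof}
On $\mathcal{B}_r$, we have $(b_0-r)^2\le H\le\kappa(b_0+r)^2$. Inequality \eqref{eq:gainerr} and Lemmas~\ref{lem:reg} and~\ref{lem:disc} give $\|D(\tilde\Theta)-K(\Theta)\|\le C(\varrho^{2N}+\varepsilon)$. The claim follows from Lemma~\ref{lem:gain}.
\end{proof}

The hypotheses on $\Theta$ and $\tilde\Theta$ are the three bounds that the exploration and projection steps of \cite[Lemma~6]{source} are designed to deliver, with $\varepsilon^{-2}$ the smallest eigenvalue of the posterior excitation bound. The two terms balance when $N$ grows logarithmically with the excitation.

\subsection{Discussion}
\textit{Summary:} The two sums in \eqref{eq:dK} explain the minimum in Theorem~\ref{thm:main}. The first describes model changes that disturb the states near the input. The second describes changes that let these states drive remote ones. On a long chain, the first can only be resolved by copies of $\Delta_\mathrm{s}$, and the second only by copies of $\Delta_\mathrm{s}^\top$. The lower bound concerns the actual cost, so no choice of Lyapunov function or multiplier can overcome it.

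\textit{Limitations:} We compare with re-design plant by plant. This differs from the single worst-case level optimized in \cite{source}, which may be attainable with non-zero regret. The lower bounds are worst-case statements for time-invariant controllers and one input, and all results use the identity output matrix. Theorem~\ref{thm:main} leaves a polynomial gap and does not determine the rate for fixed $n$ as $p,q\to\infty$. Finally, $p+q$ measures the size of the scheduling block and not the effort of solving its algebraic loop.

\subsubsection*{Related approaches}
Predictions in a Laguerre or similar basis are established in predictive control \cite{wang,muehlebach}, and shifted Cayley transforms accelerate Riccati solvers in a related way \cite{radi}. Problem \eqref{eq:qp} builds on these ideas. The optimality of Laguerre bases for poles in a disc is known in system approximation \cite{wahlberg}, and the same conformal quantities govern the singular values of Gramians \cite{beckermann}. What we add is a dimension-free regret bound together with its optimality among all schedules \eqref{eq:ctrl}. The role of the adjoint has been studied in operator learning \cite{boulle}. Losses against plant-wise optimal design have been bounded for other resources, namely decentralized model information \cite{farokhi} and finite libraries of gains \cite{preiss}.

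\section{Example}
After reversing the order of the states, the `hard to learn' system in \cite{source} is the chain with $a=c=b_0=0.49$ and $n=4$. We take it as the nominal plant. It is controllable, so Theorem~\ref{thm:small} applies. As $r\to0$, the best regret with up to three copies is of order $r^2$, as it is without exploration. With four copies, it is $O(r^4)$.

For longer chains with these coefficients, Assumption~\ref{ass} requires $r<0.02$. This excludes the radius $r\approx0.071$ used in \cite{source}, so we take $r=0.01$. Then $\mu=0.99$, and \eqref{eq:rho} gives $\alpha\approx0.866$ and $\varrho\approx0.869$. In the worst case over $n$, the optimal regret decays at the exponential rate $\varrho^4\approx0.570$ per pair of copies. For the ordinary horizon of Proposition~\ref{prop:mpc}, the rate is $\mu^4\approx0.961$. Asymptotically, a tenfold reduction of the regret thus takes about $4.1$ pairs with the warped horizon and about $57$ without it.

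\section{Conclusion}
We have quantified the loss incurred by scheduling on a learned model instead of re-designing. For long single-input chains with priors satisfying Assumption~\ref{ass}, the best linear time-invariant schedule approaches the re-designed cost at the rate $\varrho^4$ per pair of direct and transposed model copies. A static controller with a warped horizon attains this rate, and controller memory does not improve it. The optimal rate for plants of fixed order, and the effect of time-varying controllers, remain open.

\appendices
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Let $Q=\sum_k(A^k)^\top A^k$, and define the rows
\begin{equation}\label{eq:mj}
m_j=b^\top QA^j=\sum_{k\ge0}b^\top(A^\top)^kA^{k+j},\quad j\ge0 .
\end{equation}
For the initial state $x$ and a square-summable input sequence $\mathbf{u}$, the cost is
\[
x^\top Qx+2\mathbf{u}^\top Rx+\mathbf{u}^\top T\mathbf{u}.
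\]
Here, $R$ has the rows $m_1,m_2,\dots$, and $T_{ij}=m_{|i-j|}b$. Since $bu_k=x_{k+1}-Ax_k$, we have $T\succeq(\underline b^2/4)I$. Hence $P=Q-R^\top T^{-1}R$, and $K$ is the first row of $-T^{-1}R$. Dynamic programming gives \eqref{eq:square} and \eqref{eq:ric}. Moreover,
\begin{equation}\label{eq:RT}
\|R\|\le\sum_j\|m_j\|,\qquad\|T\|\le2\sum_j|m_jb|,
\end{equation}
and the same bounds hold for differences between two plants.

The term of index $(k,j)$ in \eqref{eq:mj} has norm at most $\overline b\mu^{2k+j}$. Telescoping these products and using \eqref{eq:RT} proves I.

For II, replace $A$ by $A+t\Gamma$ and $A^\top$ by $A^\top+t\Gamma^\top$. Then $Q$, $R$ and $T$ are holomorphic and bounded by $C$ for complex $|t|\le(1-\mu)/2$. By the Schwarz lemma, $\|T(t)-T(0)\|\le C|t|$, so $T(t)^{-1}$ is bounded for $|t|\le t_0$ with $t_0$ small enough. This proves II and the differentiability of $P$. Since $\|F^j\|$ decays geometrically by \eqref{eq:ric}, the derivation of \eqref{eq:dK} remains valid.

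For III, note that for $i\ge h$, both $A$ and $A^\top$ map the range of $\Pi_i$ into the range of $\Pi_{i+1}$. The terms in \eqref{eq:mj} with $2k+j\le n-h$ are therefore the same for $A$ and $\Pi_nA\Pi_n$. The norms of the other terms sum to at most $Ce^{-n/C}$, and \eqref{eq:RT} gives the claim.\hfill$\square$

\section{Proof of Proposition~\ref{prop:mpc}}\label{app:mpc}
On $\mathcal{B}_r$, we have $P\preceq I/(1-\mu^2)$ and hence $\|F^j\|\le C\mu^j$. Theorem~\ref{thm:design} gives $\mathcal{R}_N\le C\mu^{4N}$ for large $N$.

For the converse, apply the controller to the infinite chain $A=aI+sZ$, $b=b_0e_1$. Up to a constant, the cost \eqref{eq:cost} is $H\sum_{j<N}v_j^2+\|\eta\|_S^2$, where
\[
\eta=F^Nx+\sum_{j<N}F^{N-1-j}bv_j,\qquad S\succeq I/C .
\]
Stationarity gives $Hv_j=-(F^{N-1-j}b)^\top S\eta$. Hence $S\eta=S_NF^Nx$ with
\[
S_N=\Big(S^{-1}+H^{-1}\sum_{j<N}F^jb\,(F^jb)^\top\Big)^{-1},
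\]
and $I/C\preceq S_N\preceq\kappa I$. Taking $x=b$ and $\chi=F^{N-1}b$, we obtain
\[
H(K-D)b=\chi^\top S_NF\chi .
\]
By \eqref{eq:Fb}, $\chi=b_0(g-\alpha)g^{N-2}$ and $F\chi=g\chi$ for $N\ge2$. On the unit circle, $g-\alpha$ has no zeros, and $|g|$ attains its maximum $\mu$ only at $\zeta=\operatorname{sign}(a)$. Therefore $\|\chi\|^{1/N}\to\mu$ and $\|F\chi-\operatorname{sign}(a)\mu\chi\|=o(\|\chi\|)$. It follows that $\|K-D\|\ge\|\chi\|^2/C$ for large $N$.

Within the horizon, the inputs reach only the first $N$ coordinates, and these are not affected by later ones. The truncated chain of order $n\ge N$, which lies in $\mathcal{B}_r$, thus receives the same gain $D$. Letting $n\to\infty$ in Lemmas~\ref{lem:gain} and~\ref{lem:reg} gives $\mathcal{R}_N\ge\|\chi\|^4/C$.\hfill$\square$

\end{document}
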